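# Exact nonergodic rates of mixed-order primal-dual algorithms for separable nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhao and Sun discretized a mixed-order dynamical system into a joint algorithm and a splitting algorithm for linearly constrained problems with two nonsmooth convex blocks. Their step size $\alpha_k$ and time scale $\beta_k$ are tied only by an inequality, and their rate is $O(1/\beta_k)$. We ask what is gained when this inequality is strict. We prove that the worst-case objective residual and feasibility violation of the last iterate have exact order $1/\Gamma_N$ after $N$ iterations, where
$$\Gamma_N^2=\delta^2\beta_N^2+\sum_{k=1}^N\alpha_k\beta_k^2\big(\alpha_k+\delta(\delta\gamma-1)\big).$$
Here $\gamma$ is the damping and $\delta$ is the extrapolation coefficient. The result covers every admissible schedule of the splitting algorithm for convex objectives. It also covers every admissible schedule of the joint algorithm, except that the steps must be nonincreasing when $\delta\gamma=1$. The proof constructs a residual that never grows by more than a constant factor.

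**Highlights**

- One formula gives the worst-case last-iterate rate, including for irregular schedules.
- The known rate improves by a factor as large as $\sqrt N$ for power schedules.
- Critical damping $\delta\gamma=1$ can be polynomially slower than any larger damping.

## 1. Introduction

Throughout, $\mathcal X,\mathcal Y,\mathcal Z$ are real Hilbert spaces. We study the problem
$$\min_{x\in\mathcal X,\,y\in\mathcal Y}\ \Phi(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$
with proper, closed, convex $f,g$ and bounded linear $A,B$. We assume that the Lagrangian
$$\mathcal L(x,y,\lambda)=\Phi(x,y)+\langle\lambda,Ax+By-b\rangle$$
has a saddle point $(x^*,y^*,\lambda^*)$, and we write $\Phi^*=\Phi(x^*,y^*)$.

Li, Zhao and Sun [1] solve (1.1) by two inertial algorithms whose positive parameters satisfy
$$\delta\gamma\ge1,\qquad \delta\beta_k\le\delta\beta_{k+1}\le(\delta+\alpha_k)\beta_k.\tag{1.2}$$
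The last inequality relaxes an equality used by Luo and Zhang [2], and this freedom is one of the stated contributions of [1]. However, the rate $O(1/\beta_k)$ proved there involves neither $\alpha_k$ nor $\gamma$. This leaves a natural question: *what is the true rate of the last iterate for a general schedule satisfying (1.2)?*

### 1.1. Literature review

Without inertia, last-iterate rates follow from a monotone residual. Brézis and Lions [3] bounded the residual of the proximal point method with steps $s_k$ by a multiple of $(\sum s_k^2)^{-1/2}$. Gu and Yang [4] found the tight bound for constant steps, which is attained by a planar rotation. For ADMM, He and Yuan [5] proved monotonicity of the residual. Davis and Yin [6] obtained the essentially sharp rate $o(k^{-1/2})$ for the objective residual and the feasibility violation.

With inertia of Nesterov type, splitting methods reach the nonergodic rate $O(1/k)$; see Li and Lin [7], Tran-Dinh and Zhu [8], Sabach and Teboulle [9], and [2]. These proofs rest on a bounded energy.

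Systems of second order in the primal variable and first order in the multiplier were studied by He, Hu and Fang [10, 11]. Sun, Zheng and Teo [12] treated two blocks with Tikhonov regularization. Recent work gives refined asymptotic rates for related accelerated methods and dynamics [13, 14], and bounds by the reciprocal of a prescribed growth sequence for Lagrangian methods [15].

The schedules allowed by (1.2) fill the range between bounded inertia and Nesterov inertia. For the algorithms of [1], we know of no general estimate beyond $O(1/\beta_k)$ and no lower bound that depends on the schedule.

### 1.2. Main contributions

Put $\kappa=\delta\gamma-1$ and
$$\Gamma_N^2=\delta^2\beta_N^2+\sum_{k=1}^N\alpha_k\beta_k^2(\alpha_k+\delta\kappa).\tag{1.3}$$

1. For convex objectives, we improve the rate of both algorithms from $O(1/\beta_N)$ to $O(1/\Gamma_N)$ (Theorem 1). The Tikhonov term is allowed under the summability condition of [1].
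2. Without the Tikhonov term, we give a matching lower bound for every schedule and every $N$ (Theorem 2).
3. We show that, up to a constant, the error at any iteration is bounded by the velocity and feasibility violation at any earlier iteration (Proposition 3). This replaces the monotonicity used in [3, 5, 6].

The main device is an average of the trajectory whose memory at step $k$ is $\delta\beta_N+\delta\beta_k$. For this choice, (1.2) keeps the averaged extrapolated points in the epigraph of the objective. Moreover, the velocities of the averages satisfy the original recursion up to summable errors.

### 1.3. Outlines

Section 2 puts both algorithms in a common form. Section 3 constructs the almost monotone residual. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates the rate for several schedules.

## 2. The algorithms and their normal form

We use the scheme of [1] with both strong convexity parameters equal to zero. Choose $(x_1,y_1)\in\operatorname{dom}\Phi$ and $\lambda_1\in\mathcal Z$, and put $(Z_1,H_1)=\gamma(x_1,y_1)$. For $k\ge1$,
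$$\begin{aligned}
Z_{k+1}-Z_k&\in-\alpha_k\beta_k\big(\partial f(x_{k+1})+A^\top\bar\lambda_{k+1}+\epsilon_kx_{k+1}\big),\\
H_{k+1}-H_k&\in-\alpha_k\beta_k\big(\partial g(y_{k+1})+B^\top\lambda_{k+1}+\epsilon_ky_{k+1}\big),\\
\lambda_{k+1}-\lambda_k&=\alpha_k\beta_k(AZ^\delta_{k+1}+BH^\delta_{k+1}-b),\\
(Z_{k+1},H_{k+1})&=\alpha_k^{-1}(x_{k+1}-x_k,\,y_{k+1}-y_k)+\gamma(x_{k+1},y_{k+1}),
\end{aligned}\tag{2.1}$$
where $(Z_k^\delta,H_k^\delta)=\delta(Z_k,H_k)-\kappa(x_k,y_k)$. The two algorithms differ only in $\bar\lambda_{k+1}$.

- **Algorithm 1 (joint):** $\bar\lambda_{k+1}=\lambda_{k+1}$.
- **Algorithm 2 (splitting):** $\bar\lambda_{k+1}=\lambda_k+\alpha_k\beta_k(AZ^\delta_{k+1}+BH^\delta_k-b)$.

Each step consists of strongly convex minimizations [1, Propositions 1 and 2], so the iterates are well defined.

**Assumption 1.** Condition (1.2) holds. The sequence $\epsilon_k\ge0$ is nonincreasing and $\sum_k\alpha_k\beta_k\epsilon_k<\infty$. For Algorithm 2, the sequence $\alpha_k\beta_k$ is nonincreasing.

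For convex objectives and $B\neq0$, these are the hypotheses of [1, Theorems 1 and 2], except that we do not need $\beta_k\to\infty$.

**Assumption 2.** Either $\delta\gamma>1$, or $\alpha_k$ is nonincreasing.

For Algorithm 2, Assumption 2 follows from Assumption 1.

We write $a\lesssim a'$ if $a\le Ca'$, where $C$ depends only on $\delta$, $\gamma$ and upper bounds for the following quantities:

- $\beta_1\epsilon_1+\sum_k\alpha_k\beta_k\epsilon_k$;
- $\alpha_1\beta_1(\|A\|+\|B\|)$, for Algorithm 2 only;
- $\alpha_1$, only when $\delta\gamma=1$.

Set
$$s_k=\alpha_k\beta_k,\qquad m_k=\delta\beta_k,\qquad\theta_k=m_k+s_k,\qquad e_k=\delta\epsilon_k,$$
and $(s_0,m_0,e_0)=(s_1,m_1,e_1)$. Then
$$m_k\le m_{k+1}\le\theta_k,\qquad\Gamma_N^2=m_N^2+\sum_{k=1}^Ns_k(s_k+\kappa m_k).\tag{2.2}$$
For any sequence, let $\Delta z_k=z_k-z_{k-1}$ and $\dot z_k=\Delta z_k/s_k$. With $X^*=(x^*,y^*)$, define for $k\ge0$
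$$X_k=(x_{k+1},y_{k+1})-X^*,\quad U_k=(Z^\delta_{k+1},H^\delta_{k+1})-X^*,\quad\Lambda_k=\sqrt\delta(\lambda_{k+1}-\lambda^*),\quad W_k=(U_k,\Lambda_k).$$
Let $F(X)=\delta(\mathcal L(X^*+X,\lambda^*)-\Phi^*)$. Both $F$ and its conjugate $F^*$ are nonnegative and vanish at $0$.

Put $K(x,y)=\sqrt\delta(Ax+By)$ and split $K=A_0+B_0$. Here $B_0=0$ for Algorithm 1, and $B_0(x,y)=\sqrt\delta By$ for Algorithm 2. Define
$$S(U,\Lambda)=(K^\top\Lambda,-KU),\qquad M_k(U,\Lambda)=(U-s_k^2A_0^\top B_0U,\ \Lambda).$$
The operator $S$ is skew. Since $B_0A_0^\top=0$, and $s_k$ is nonincreasing whenever $B_0\ne0$, we have
$$\|M_k\|+\|M_k^{-1}\|+s_k\|B_0\|+\sum_{j\ge1}\|\Delta M_j\|\lesssim1.\tag{2.3}$$

**Proposition 1.** *For both algorithms $U_0=X_0$, and for $k\ge1$ there is $G_k\in\partial F(X_k)$ such that*
$$U_k=X_k+m_k\dot X_k,\qquad M_k\Delta W_k+s_kSW_k+\big(\kappa\Delta X_k+s_kG_k+s_ke_k(X_k+X^*),\,0\big)=0.\tag{2.4}$$

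**Proof.** The first identity is the last line of (2.1). For the second, multiply the first two lines of (2.1) by $\delta$ and the third by $\sqrt\delta$. Then use $\delta(Z_k,H_k)=(Z_k^\delta,H_k^\delta)+\kappa(x_k,y_k)$. In Algorithm 2, the relation $\bar\lambda_{k+1}=\lambda_{k+1}-s_kB(H^\delta_{k+1}-H^\delta_k)$ produces the term $-s_k^2A_0^\top B_0\Delta U_k$. ∎

Fix $D>0$ with
$$D^2\ge\|(x_1,y_1,\lambda_1)\|^2+\|(x^*,y^*,\lambda^*)\|^2+\beta_1\big(\mathcal L(x_1,y_1,\lambda^*)-\Phi^*\big)+\beta_1^2\|Ax_1+By_1-b\|^2.\tag{2.5}$$
Dividing $X_k,W_k,G_k,X^*$ by $D$ and replacing $F$ by $F(D\,\cdot)/D^2$ preserves (2.4). In the proofs of Sections 3 and 4 we therefore take $D=1$. The quantity to be estimated is
$$\mathrm{Err}_N:=\|KX_N\|+F(X_N).$$

## 3. An almost monotone residual

Assumption 1 is in force throughout this section. We first restate the energy argument of [1] with a forcing term. It will be applied to the iterates and then to their averaged velocities.

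**Lemma 1.** *Let $e_k\ge0$ be any nonincreasing sequence. Suppose that vectors $X_k$, $W_k=(U_k,\Lambda_k)$, $J_k$, $d_k$ and numbers $\chi_k,\pi_k\ge0$ satisfy, for $n<k\le N$,*
$$U_k=X_k+m_k\dot X_k,\qquad\langle J_k,U_k\rangle\ge\Delta\chi_k+\pi_k,$$
$$M_k\Delta W_k+s_kSW_k+(\kappa\Delta X_k+s_ke_kX_k+J_k,\,0)=d_k.$$
*Put $V_k=\|W_k\|^2+(\kappa+e_{k+1}m_{k+1})\|X_k\|^2+s_{k+1}^2\|B_0U_k\|^2+2\chi_k$. Then $\sqrt{V_k}\le\sqrt{V_{k-1}}+3\|d_k\|$, and*
$$\sum_{k=n+1}^N\big(\|\Delta W_k\|^2+\kappa s_k\theta_k\|\dot X_k\|^2+\pi_k\big)\lesssim\Big(\sqrt{V_n}+\sum_{k=n+1}^N\|d_k\|\Big)^2.$$

**Proof.** Let $d_k''$ be the second component of $d_k$, and set
$$\Lambda^-=\Lambda_{k-1}+d_k'',\qquad a=s_kA_0U_k,\qquad z=s_kB_0U_k,\qquad z^-=s_kB_0U_{k-1}.$$
The second component of the equation says $\Lambda_k-\Lambda^-=a+z$. Pair the first component with $2U_k$. The terms containing $A_0$ and $B_0$ give
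$$2\langle\Lambda_k,a+z\rangle-2\langle z-z^-,a\rangle=\|\Lambda_k\|^2-\|\Lambda^-\|^2+\|z\|^2-\|z^-\|^2+\|a+z^-\|^2.$$
For the other terms we use
$$\begin{aligned}
2\langle\Delta U_k,U_k\rangle&=\Delta\|U_k\|^2+\|\Delta U_k\|^2,\\
2\langle\Delta X_k,U_k\rangle&=\Delta\|X_k\|^2+s_k(s_k+2m_k)\|\dot X_k\|^2,\\
2s_ke_k\langle X_k,U_k\rangle&\ge e_{k+1}m_{k+1}\|X_k\|^2-e_km_k\|X_{k-1}\|^2.
\end{aligned}$$
Adding these relations yields
$$V_k+\|\Delta U_k\|^2+\|a+z^-\|^2+\kappa s_k\theta_k\|\dot X_k\|^2+2\pi_k\le\big(\sqrt{V_{k-1}}+\|d_k\|\big)^2+2\|d_k\|\sqrt{V_k}.$$
This implies the first assertion. The second follows by summation, using (2.3) and $\Delta\Lambda_k=(a+z^-)+s_kB_0\Delta U_k+d_k''$. ∎

For $k\ge1$, define
$$v_k=F(X_k)+\frac{m_k}{s_k}\big(F(X_k)-F(X_{k-1})\big),\qquad c_k=F^*(G_k)\ge0.$$
The Fenchel equality and the subgradient inequality give
$$\langle G_k,U_k\rangle\ge v_k+c_k.\tag{3.1}$$
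The next lemma recovers the known rate $O(1/\beta_k)$.

**Lemma 2.** *The iterates satisfy*
$$\sup_{k\ge0}\big(\|X_k\|+\|W_k\|+m_{k+1}\mathrm{Err}_k\big)+\sum_{k\ge1}\big(\|\Delta W_k\|^2+\kappa s_k\theta_k\|\dot X_k\|^2\big)\lesssim1.$$

**Proof.** By (3.1) and (2.2), Lemma 1 applies with $J_k=s_kG_k$, $\chi_k=m_{k+1}F(X_k)$, $\pi_k=0$ and $d_k=(-s_ke_kX^*,0)$. This bounds the sum, $W_k$ and $m_{k+1}F(X_k)$. The point $X_k$ is a convex combination of $X_{k-1}$ and $U_k$, so it is bounded too.

The multiplier update reads
$$\theta_kKX_k=m_kKX_{k-1}+\Delta\Lambda_k.\tag{3.2}$$
Hence $\zeta_k:=\Lambda_k-m_{k+1}KX_k$ satisfies
$$\zeta_k=\Big(1-\frac{m_{k+1}}{\theta_k}\Big)\Lambda_k+\frac{m_{k+1}}{\theta_k}\zeta_{k-1}.$$
Thus $\zeta_k$ is bounded, and so is $m_{k+1}KX_k$. ∎

We now introduce the averages. Fix $N\ge1$ and a starting index $0\le n\le N$. Put
$$L=m_N,\qquad\ell_k=L+m_k,\qquad\tau_k=\frac{s_k}{\ell_k+s_k}.$$
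Then $L\le\ell_k\le2L$ for $k\le N$. We call $(\bar z_k)_{n\le k\le N}$ an *average* of $(z_k)$ if, for $n<k\le N$,
$$s_k\bar z_k+\ell_k\Delta\bar z_k=s_kz_k,\qquad\text{that is,}\qquad\bar z_k=(1-\tau_k)\bar z_{k-1}+\tau_kz_k.\tag{3.3}$$
We average $U_k,\Lambda_k,G_k,v_k,c_k$. Write $P_k=(X_k,F(X_k))$ and $Y_k=(\bar U_k,\bar v_k)$. The initial values are
$$\begin{aligned}
Y_n&=P_n,&(\bar\Lambda_n,\bar G_n,\bar c_n)&=(\Lambda_n,G_n,c_n)&&\text{if }n\ge1,\\
Y_0&=(m_1/\ell_1)P_0,&(\bar\Lambda_0,\bar G_0,\bar c_0)&=(0,0,0)&&\text{if }n=0.
\end{aligned}$$
For $n\le k\le N$, define
$$w_k=(u_k,\eta_k)=\frac{W_k-\bar W_k}{\ell_k},\qquad\xi_k=\frac{X_k-\bar U_k}{L},\qquad Q_k=\frac{\ell_{k+1}Y_k-m_{k+1}P_k}{L},$$
$$\mathcal G_k(X,v)=v+\bar c_k-\langle\bar G_k,X\rangle,\qquad\varphi_k=\mathcal G_k(Y_k).$$
For $k>n$ we have $\Delta\bar W_k=s_kw_k$, so $w_k$ is the velocity of the average. Lemma 2 gives
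$$\|\bar W_k\|\lesssim1,\qquad\|w_k\|+\|\xi_k\|\lesssim1/L.\tag{3.4}$$

Part (iii) of the next lemma is a time-varying inequality of Zames–Falb type [16, 17]. It is also related to the moving comparison points of Zamani and Glineur [18].

**Lemma 3.** *The points $Y_k$ and $Q_k$ lie in $\operatorname{epi}F$, and $\mathcal G_k\ge0$ on $\operatorname{epi}F$. In particular, $\varphi_k\ge0$. For $n<k\le N$:*

*(i) $(L+\theta_k)Y_k=\theta_kP_k+LQ_{k-1}$ and $Q_k=\big(1-\frac{m_{k+1}}{\theta_k}\big)Y_k+\frac{m_{k+1}}{\theta_k}Q_{k-1}$.*

*(ii) $\xi$ is an average of $\dot X$, and $u_k=(L\xi_k+m_k\dot X_k)/\ell_k=\xi_k+m_k\dot\xi_k$.*

*(iii) $\langle\Delta\bar G_k,u_k\rangle\ge\varphi_k/\ell_k-\varphi_{k-1}/\ell_{k-1}+\tau_k\varphi_{k-1}/\ell_k$.*

**Proof.** (i) By (3.3),
$$(\ell_k+s_k)Y_k=\ell_kY_{k-1}+\theta_kP_k-m_kP_{k-1}.\tag{3.5}$$
This is the first identity. Using it to eliminate $P_k$ from the definition of $Q_k$ gives the second.

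Both identities describe convex combinations, because $m_{k+1}\le\theta_k$. Since $Q_n$ is $P_n$ or $0$, induction shows that $Y_k,Q_k\in\operatorname{epi}F$. Also $(\bar G_k,\bar c_k)\in\operatorname{epi}F^*$, so the Fenchel–Young inequality gives $\mathcal G_k\ge0$ on $\operatorname{epi}F$.

(ii) We have $L(s_k\xi_k+\ell_k\Delta\xi_k)=s_kX_k+\ell_k\Delta X_k-s_kU_k=L\Delta X_k$. Thus $\ell_k\dot\xi_k=\dot X_k-\xi_k$. Both formulas for $u_k$ now follow from $U_k-\bar U_k=m_k\dot X_k+L\xi_k$.

(iii) Expanding the product of the two convex combinations in (3.3) gives
$$\langle\bar G_k,\bar U_k\rangle=(1-\tau_k)\langle\bar G_{k-1},\bar U_{k-1}\rangle+\tau_k\langle G_k,U_k\rangle-\ell_k\langle\Delta\bar G_k,u_k\rangle.$$
By (3.1), $\varphi_k\le(1-\tau_k)\varphi_{k-1}+\ell_k\langle\Delta\bar G_k,u_k\rangle$. Divide by $\ell_k$ and use $\ell_k\ge\ell_{k-1}$. ∎

Let $\hat e_k=\min\{e_k,1/L\}$, and set
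$$R_k=S\bar W_k+(\bar G_k,0),\qquad t_k=\hat e_k(X_k-\ell_k\xi_k+X^*),\qquad q_k=M_kw_k+R_k+(\kappa\xi_k+t_k,0).\tag{3.6}$$
The vector $R_k$ is the optimality residual of the averaged point. The vector $q_k$ measures how far averaging fails to commute with (2.4). Our residual is
$$\rho_k=\sqrt{\hat V_k}+3\|q_k\|+\hat e_k,$$
where
$$\hat V_k=\|w_k\|^2+(\kappa+\hat e_{k+1}m_{k+1})\|\xi_k\|^2+s_{k+1}^2\|B_0u_k\|^2+2\varphi_k/\ell_k.$$
Since $\|t_k\|\lesssim\hat e_k$, $\bar c_k\ge0$ and $S$ is skew,
$$\|K\bar U_k\|\le\|R_k\|\lesssim\rho_k,\qquad0\le\bar v_k\le\varphi_k+\langle R_k,\bar W_k\rangle\lesssim L\rho_k^2+\rho_k.\tag{3.7}$$

**Proposition 2.** *For $n\le j\le k\le N$ we have $\rho_k\lesssim\rho_j$. Moreover,*
$$\sum_{k=n+1}^N\Big(\|\Delta q_k\|+\frac{s_k}L\|q_k\|\Big)\lesssim\rho_n,\qquad\sum_{k=n+1}^N\Big(\|\Delta w_k\|^2+\kappa\|\Delta\xi_k\|^2+\frac{\tau_k\varphi_{k-1}}L\Big)\lesssim\rho_n^2.$$

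**Proof.** Lemma 3(ii) gives $\Delta(X_k-\ell_k\xi_k)=s_k\xi_k-(\Delta m_k)\xi_{k-1}$. Therefore
$$\Delta t_k=s_k\hat e_k\xi_k+r_k,\qquad r_k:=-\hat e_k(\Delta m_k)\xi_{k-1}+(\Delta\hat e_k)(X_{k-1}-\ell_{k-1}\xi_{k-1}+X^*).\tag{3.8}$$
From this and $W_k=\bar W_k+\ell_kw_k$, we obtain
$$s_kt_k+\ell_k\Delta t_k=s_k\hat e_k(X_k+X^*)+\ell_kr_k,\qquad s_kw_k+\ell_k\Delta w_k=\Delta W_k-(\Delta m_k)w_{k-1}.$$
Substituting into (3.6) and using (2.4), we find $s_kq_k+\ell_k\Delta q_k=\ell_kh_k$, where
$$h_k=\Big(\Delta M_k-\frac{\Delta m_k}{\ell_k}M_k\Big)w_{k-1}+\Big(r_k-\frac{s_k}{\ell_k}(e_k-\hat e_k)(X_k+X^*),\,0\Big).$$
Equivalently, $(1+s_k/\ell_k)q_k=q_{k-1}+h_k$. Hence
$$\frac{s_k}{\ell_k}\|q_k\|\le\|h_k\|+\|q_{k-1}\|-\|q_k\|,\qquad\|\Delta q_k\|\le2\|h_k\|+\|q_{k-1}\|-\|q_k\|.\tag{3.9}$$

Put
$$a_k=\|\Delta M_k\|+\frac{\Delta m_k}L,\qquad b_k=|\Delta\hat e_k|+\frac{\hat e_k\Delta m_k+s_k(e_k-\hat e_k)}L.$$
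By (2.3) and (3.4), $\|r_k\|\lesssim b_k$ and $\|h_k\|\lesssim a_k\rho_{k-1}+b_k$. Furthermore,
$$\sum_{k=n+1}^Na_k\lesssim1,\qquad\sum_{k=j+1}^Nb_k\lesssim\hat e_j.\tag{3.10}$$
For the last part of $b_k$, note that $e_k=\hat e_k$ for all $k>j$ unless $\hat e_j=1/L$.

Taking differences in (3.6) gives
$$M_k\Delta w_k+s_kSw_k+(\kappa\Delta\xi_k+s_k\hat e_k\xi_k+\Delta\bar G_k,\,0)=d_k,$$
with $d_k=\Delta q_k-(\Delta M_k)w_{k-1}-(r_k,0)$. By Lemma 3(ii) and (iii), Lemma 1 applies to $(\xi_k,w_k)$ with $\hat e_k$ in place of $e_k$ and
$$J_k=\Delta\bar G_k,\qquad\chi_k=\varphi_k/\ell_k,\qquad\pi_k=\tau_k\varphi_{k-1}/\ell_k.$$
Its first assertion and (3.9) yield
$$\rho_k\le(1+Ca_k)\rho_{k-1}+Cb_k.$$
Iterating and using (3.10), we get $\rho_k\lesssim\rho_j$.

It follows that $\sum\|h_k\|\lesssim\rho_n$, so (3.9) proves the first sum. Then $\sum\|d_k\|\lesssim\rho_n$, and Lemma 1 proves the second. ∎

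**Proposition 3.** *(a) For all $1\le n\le N$,*
$$\mathrm{Err}_N\lesssim\|\dot U_n\|+\|\dot X_n\|+\|KX_n\|+e_n.$$
*(b) For the averages started at $n=0$, we have $\rho_k\lesssim1/L$ for $0\le k\le N$, and*
$$\mathrm{Err}_N\lesssim\rho_{k-1}+\frac1{s_k+\dots+s_N}\qquad(1\le k\le N).$$

**Proof.** By Lemma 3(i) and $\theta_N\ge L$, we have $F(X_N)\le2\bar v_N$. This is also true if $n=N$. Lemma 2 and (3.7) then give
$$F(X_N)\lesssim\min\{1/L,\ L\rho_N^2+\rho_N\}\lesssim\rho_N.$$

Write $KQ_k$ for $K$ applied to the first component of $Q_k$. Let $n\le j<N$. By Lemma 3(i),
$$\theta_NKX_N=(L+\theta_N)K\bar U_N-LKQ_{N-1}.$$
The point $Q_{N-1}$ is a convex combination of $Q_j,Y_{j+1},\dots,Y_{N-1}$, in which $Q_j$ has weight $\varpi=\prod_{i=j+1}^{N-1}m_{i+1}/\theta_i$. Proposition 2 and (3.7) therefore imply
$$\mathrm{Err}_N\lesssim\rho_j+\frac{L\varpi}{\theta_N}\|KQ_j\|.\tag{3.11}$$

(a) Here $Q_n=Y_n=P_n$, so (3.11) with $j=n$ gives $\mathrm{Err}_N\lesssim\rho_n$. For $n=N$ the same bound follows from $KX_N=K\bar U_N$. At the starting index,
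$$\xi_n=0,\qquad\varphi_n=0,\qquad\|w_n\|\le\|\dot X_n\|,\qquad R_n=(G_n+K^\top\Lambda_n,-KX_n).$$
By (2.4), $\|G_n+K^\top\Lambda_n\|\lesssim\|\dot U_n\|+\|\dot X_n\|+e_n$. This proves (a).

(b) Here $\varphi_0=m_1F(X_0)/\ell_1$ and $R_0=(0,-m_1KX_0/\ell_1)$. Together with (3.4), this gives $\rho_k\lesssim\rho_0\lesssim1/L$. Since $Q_0=0$, Lemma 3(i) also gives $\|KQ_j\|\lesssim1/L$. Finally, $m_{i+1}\le\min\{L,\theta_i\}$ for $i<N$, so
$$\frac{\theta_N}{L\varpi}\ge\Big(1+\frac{s_N}L\Big)\prod_{i=j+1}^{N-1}\Big(1+\frac{\theta_i-m_{i+1}}L\Big)\ge\frac{m_{j+1}+s_{j+1}+\dots+s_N}L.$$
Insert this in (3.11) with $j=k-1$. ∎

## 4. Fast convergence properties

By Proposition 3, it is enough to find one sufficiently early index at which the residual is small. Put
$$\nu_k=\begin{cases}m_k,&\kappa>0,\\ s_k,&\kappa=0,\end{cases}\qquad\omega_k=\nu_k\min\{s_k,L\}.$$

**Lemma 4.** *Under Assumptions 1 and 2, the averages started at $n=0$ satisfy $\sum_{k=1}^N\omega_k\rho_{k-1}^2\lesssim1$.*

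**Proof.** All sums run over $1\le k\le N$. On this range, the maximum and the total variation of $\nu_k$ are $\lesssim L$. For $\kappa=0$, this follows from $s_k=\alpha_km_k/\delta$ and Assumption 2. The maximum and the total variation of $\nu_k\ell_k$ are therefore $\lesssim L^2$.

For any average, convexity gives $s_k\|\bar z_k\|^2+\ell_k\Delta\|\bar z_k\|^2\le s_k\|z_k\|^2$. If $\|\bar z_k\|\lesssim1/L$ for $0\le k\le N$, summation by parts yields
$$\sum\nu_ks_k\|\bar z_k\|^2\lesssim1+\sum\nu_ks_k\|z_k\|^2.\tag{4.1}$$
Since $\rho_k\lesssim1/L$, Proposition 2, (3.8) and (3.10) give
$$\sum\nu_ks_k\big(\|q_k\|^2+\|t_k\|^2+e_k/L\big)\lesssim1,\tag{4.2}$$
$$\sum\Big(\|\Delta w_k\|^2+\kappa\|\Delta\xi_k\|^2+\|\Delta q_k\|^2+\|\Delta t_k\|^2+|\Delta\hat e_k|^2+\frac{\tau_k\varphi_{k-1}}L\Big)\lesssim\frac1{L^2}.\tag{4.3}$$
We claim that
$$\sum\nu_ks_k\big(\|w_k\|^2+\kappa\|\xi_k\|^2\big)\lesssim1.\tag{4.4}$$

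**Case I: $\kappa=0$.** By (2.4), $R_k$ is an average of $-M_k\dot W_k-(e_k(X_k+X^*),0)$. Lemma 2 and (4.1) show that $\sum s_k^2\|R_k\|^2\lesssim1$. Since $w_k=M_k^{-1}(q_k-R_k-(t_k,0))$, the claim follows from (4.2).

**Case II: $\kappa>0$.** Let $p_k=\bar G_k+K^\top\bar\Lambda_k$ be the first component of $R_k$. By (3.6), it is determined by $q_k,u_k,\xi_k$ and $t_k$. Lemmas 2 and 3(ii), together with (2.3) and (4.1)–(4.3), give
$$\sum m_ks_k\big(\|\xi_k\|^2+\|u_k\|^2+\|p_k\|^2\big)\lesssim1,\qquad\sum\|\Delta p_k\|^2\lesssim L^{-2},\qquad\sum\|\Delta\bar U_k\|^2\lesssim1.\tag{4.5}$$
The last estimate uses $\bar U_k=X_k-L\xi_k$.

It remains to bound the dual velocity $\eta_k$. Set $\psi_k=m_{k+1}\mathcal G_k(P_k)/\ell_{k+1}$. Since $Q_k\in\operatorname{epi}F$, we have $0\le\psi_k\le\varphi_k$. The Fenchel equality gives $\mathcal G_k(P_k)=(1-\tau_k)\mathcal G_{k-1}(P_k)$. Applying the affine function $\mathcal G_{k-1}$ to (3.5), we obtain
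$$\begin{aligned}
\Delta\bar v_k-\langle\bar G_{k-1},\Delta\bar U_k\rangle
&=\frac{\theta_k}{\ell_k}\mathcal G_k(P_k)-\frac{m_k}{\ell_k+s_k}\mathcal G_{k-1}(P_{k-1})-\tau_k\varphi_{k-1}\\
&\ge\Delta\psi_k-\tau_k\varphi_{k-1}.
\end{aligned}$$
The product rule gives
$$s_k\langle\eta_k,K\bar U_k\rangle=\Delta\langle\bar\Lambda_k,K\bar U_k\rangle+\langle\bar G_{k-1}-p_{k-1},\Delta\bar U_k\rangle.$$
With $\Psi_k=\langle\bar\Lambda_k,K\bar U_k\rangle+\bar v_k-\psi_k$, these two relations imply
$$s_k\langle\eta_k,K\bar U_k\rangle\le\Delta\Psi_k+\tau_k\varphi_{k-1}-s_k\langle p_k,u_k\rangle+\langle\Delta p_k,\Delta\bar U_k\rangle.$$

Multiply by $m_k$ and sum. By (3.7), $|\Psi_k|\lesssim1/L$, so summation by parts bounds the first term on the right by a constant. The other three are bounded by (4.3), (4.5) and the Cauchy–Schwarz inequality. The second component of $q_k$ is $\eta_k-K\bar U_k$, so
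$$\langle\eta_k,K\bar U_k\rangle\ge\tfrac12\|\eta_k\|^2-\tfrac12\|q_k\|^2.$$
By (4.2), $\sum m_ks_k\|\eta_k\|^2\lesssim1$. This proves (4.4).

Finally, the definition of $\rho_{k-1}$ and (3.4) give
$$\begin{aligned}
\rho_{k-1}^2\lesssim{}&\big(\|w_k\|^2+\kappa\|\xi_k\|^2+\|q_k\|^2+e_k/L\big)\\
&+\big(\|\Delta w_k\|^2+\kappa\|\Delta\xi_k\|^2+\|\Delta q_k\|^2+|\Delta\hat e_k|^2\big)+\varphi_{k-1}/L.
\end{aligned}$$
For these three groups use $\omega_k\le\nu_ks_k$, $\omega_k\lesssim L^2$ and $\omega_k\lesssim L^2\tau_k$, respectively. The lemma follows from (4.2)–(4.4). ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $D$ satisfies (2.5). For both algorithms and every $N\ge1$,*
$$\mathcal L(x_{N+1},y_{N+1},\lambda^*)-\Phi^*\lesssim\frac{D^2}{\Gamma_N},$$
$$|\Phi(x_{N+1},y_{N+1})-\Phi^*|\lesssim\frac{D^2}{\Gamma_N},\qquad\|Ax_{N+1}+By_{N+1}-b\|\lesssim\frac D{\Gamma_N}.$$

**Proof.** The objective residual is at most the Lagrangian gap plus $\|\lambda^*\|$ times the feasibility violation. It therefore suffices to prove $\Gamma_N\mathrm{Err}_N\lesssim1$ when $D=1$.

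Let $\Sigma=\omega_1+\dots+\omega_N$. We first show that
$$\mathrm{Err}_N\lesssim(L^2+\Sigma)^{-1/2}.\tag{4.6}$$
If $\Sigma\le L^2$, this is Lemma 2. Otherwise, let $i$ be the first index with $\omega_1+\dots+\omega_i\ge\Sigma/2$. By Lemma 4, some $k\le i$ satisfies $\rho_{k-1}^2\lesssim1/\Sigma$. Moreover,
$$s_k+\dots+s_N\gtrsim\frac{\omega_i+\dots+\omega_N}L\ge\frac\Sigma{2L}\ge\frac{\sqrt\Sigma}2.$$
Proposition 3(b) now gives (4.6).

If $\kappa=0$, then $s_k\le\alpha_1L/\delta$. Hence $\omega_k\gtrsim s_k^2$, and (4.6) completes the proof.

Suppose that $\kappa>0$. Let $T\ge1$ be a constant to be chosen, and let $I=\{1\le k\le N:s_k>Tm_k\}$ be the set of long steps.

**Case I: $\sum_{k\in I}s_k(s_k+\kappa m_k)\le\Gamma_N^2/2$.** For $k\notin I$ we have $s_k(s_k+\kappa m_k)\le T(T+\kappa)\omega_k$. Thus (4.6) gives $\Gamma_N^2\mathrm{Err}_N^2\le C_T$, where $C_T$ may also depend on $T$.

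**Case II: the opposite inequality holds.** Let $I'=\{k\in I:\Gamma_k\ge\Gamma_N/2\}$. The indices in $I\setminus I'$ contribute at most $\Gamma_N^2/4$ to the sum, so
$$\frac{\Gamma_N^2}{4(1+\kappa)}\le\sum_{k\in I'}s_k^2\le\Gamma_N^2.$$
For $k\in I'$, Proposition 3(a) and (3.2) give
$$s_k\mathrm{Err}_N\lesssim\|\Delta W_k\|+\|\Delta X_k\|+s_ke_k+m_k\|KX_{k-1}\|.\tag{4.7}$$
For the smallest element of $I'$, the last term is $\lesssim1$ by Lemma 2. For every other element, $\Gamma_{k-1}\ge\Gamma_N/2$, and hence
$$m_k\|KX_{k-1}\|\le\frac{2s_k\Theta}{T\Gamma_N},\qquad\Theta:=\max_{1\le j<N}\Gamma_j\mathrm{Err}_j,$$
with $\Theta=0$ if $N=1$. Square (4.7), sum over $I'$ and apply Lemma 2. This gives
$$\Gamma_N^2\mathrm{Err}_N^2\le C_0(1+\Theta^2/T^2),$$
where $C_0\ge1$ does not depend on $T$.

Choose $T^2=2C_0$. Induction on $N$, using the two cases, shows that $\Gamma_N^2\mathrm{Err}_N^2\le\max\{C_T,2C_0\}$. ∎

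**Remark 1.** If $\kappa>0$, then $\Gamma_N^2$ is comparable to
$$m_1^2+\sum_{k=1}^N(\theta_k^2-m_k^2)=\theta_N^2+\sum_{k=1}^{N-1}\Big((\delta+\alpha_k)^2\beta_k^2-\delta^2\beta_{k+1}^2\Big).$$
The last sum accumulates the slack in (1.2), which answers the question in the introduction. Under the equality used in [2], the sum vanishes and $\Gamma_N$ is comparable to $\beta_{N+1}$.

## 5. Lower bounds from a non-separable optimization problem

When $\mathcal Y=\{0\}$, both algorithms reduce to Algorithm 3 of [1]. This special case already shows that Theorem 1 is sharp. As in [4, 6], the example is a slow rotation.

**Theorem 2.** *Suppose that (1.2) holds and $\epsilon_k\equiv0$. There are $c,C>0$, depending only on $\delta$ and $\gamma$, with the following property. For every $N\ge1$ there are a problem with $\mathcal X=\mathcal Z=\mathbb R$, $\mathcal Y=\{0\}$ and $\alpha_1\beta_1\|A\|\le C$, and an initial point satisfying (2.5) with $D=C$, such that*
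$$|\Phi(x_{N+1},0)-\Phi^*|=|Ax_{N+1}-b|\ge c/\Gamma_N.$$

**Proof.** Put
$$\sigma=\sigma_N=\frac1{4(2+\kappa)\Gamma_N},\qquad A=\frac\sigma{\sqrt\delta},\qquad b=0,\qquad f(x)=-Ax,\qquad g=0.$$
Then $x^*=0$, $\lambda^*=1$ and $F=0$. System (2.4) becomes
$$\Delta U_k+\kappa\Delta X_k=-s_k\sigma\Lambda_k,\qquad\Delta\Lambda_k=s_k\sigma U_k.$$
Let $E_k=U_k^2+\kappa X_k^2+\Lambda_k^2$. The number $\Lambda_N$ is a linear function of $(X_0,\Lambda_0)\in\mathbb R^2$, so we may choose the initial point with $\Lambda_N=0$ and $E_0=1$. Since $m_1\sigma\le1$ and $s_1\sigma\le1$, the bounds on $D$ and $\|A\|$ hold.

The identities in the proof of Lemma 1 give
$$E_{k-1}-E_k=(\Delta U_k)^2+(\Delta\Lambda_k)^2+\kappa s_k(s_k+2m_k)\dot X_k^2.$$
In particular, $|U_k|\le1$ and $|\Lambda_k|\le1$. With $\dot X_0:=0$, the primal equation reads
$$(\theta_k+\kappa s_k)\dot X_k=m_{k-1}\dot X_{k-1}-s_k\sigma\Lambda_k.$$
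Since $m_{k-1}+s_k\le\theta_k$, induction gives $|\dot X_k|\le\sigma$. Thus $|\Delta U_k|\le(1+\kappa)s_k\sigma$ and $|\Delta\Lambda_k|\le s_k\sigma$. Summing, we obtain
$$1-E_N\le(2+\kappa)^2\sigma^2\Gamma_N^2=\tfrac1{16}.$$
Because $\Lambda_N=0$,
$$\tfrac{15}{16}\le\sqrt{E_N}\le\sqrt{1+\kappa}\,|X_N|+m_N\sigma\le\sqrt{1+\kappa}\,|X_N|+\tfrac18.$$
Both errors equal $\sigma|X_N|/\sqrt\delta$, which proves the theorem. ∎

Even for a single fixed problem, no prescribed improvement of the rate can be guaranteed.

**Corollary 1.** *Under the hypotheses of Theorem 2, let $a_N>0$ tend to zero. There are a problem on $\ell^2$ with linear objective and an initial point for which neither the objective residual nor the feasibility violation is $O(a_N/\Gamma_N)$.*

**Proof.** Take $A=\delta^{-1/2}\operatorname{diag}(\sigma_1,\sigma_2,\dots)$, $b=0$ and $f(x)=-\langle\lambda^*,Ax\rangle$. System (2.4) is then linear and does not depend on $\lambda^*$.

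By Theorem 2, the bounded operators $(X_0,\Lambda_0)\mapsto\Gamma_NAX_N/a_N$ have unbounded norms. The uniform boundedness principle gives $(X_0,\Lambda_0)$ for which the vectors $\Gamma_NAX_N/a_N$ are unbounded. A second application gives $\lambda^*$ whose inner products with these vectors are unbounded. ∎

## 6. Examples

By Theorems 1 and 2, each rate below is the exact worst-case order when $\epsilon_k\equiv0$. It remains an upper bound for every Tikhonov term allowed by Assumption 1.

**Example 1 (power schedules).** Let $\beta_k=k^p$ and $\alpha_k=ak^{-q}$, where $p>0$, $0\le q\le1$ and $a\ge\delta\max\{p,2^p-1\}$. Then (1.2) holds. Algorithm 2 also requires $p\le q$. By (1.3), the error has order $N^{-r}$, with the following exponents $r$.

| Schedule | Bound in [1] | Exact, $\delta\gamma=1$ | Exact, $\delta\gamma>1$ |
|---|---|---|---|
| General $p,q$ | $p$ | $p+\max\{0,\frac12-q\}$ | $p+\frac{1-q}2$ |
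| Algorithm 1, $q=0$ | $p$ | $p+\frac12$ | $p+\frac12$ |
| Algorithm 2, $q=p$ | $p$ | $\max\{p,\frac12\}$ | $\frac{1+p}2$ |

For instance, take Algorithm 2 with $p=q=1/2$. Its exact rate is $N^{-1/2}$ at critical damping and $N^{-3/4}$ for every larger damping.

**Example 2 (constant step).** If $\alpha_k$ is constant, Algorithm 1 has exact rate $(\beta_1^2+\dots+\beta_N^2)^{-1/2}$ for every admissible time scale. This is the order of the Brézis–Lions bound [3] for the proximal point method with steps $\beta_k$.

**Example 3 (capped time scale).** Let $\delta\le1$, $\beta_k=\min\{k,n\}$ and $\alpha_k=1/\beta_k$, so that the penalty $\theta_k$ stops growing at iteration $n$. The energy bound then stalls at $1/n$. For $N\ge n$, both algorithms have exact rate $(nN)^{-1/2}$ if $\delta\gamma>1$, and $(n^2+N)^{-1/2}$ if $\delta\gamma=1$. The constants do not depend on $n$.

## 7. Conclusion

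For convex objectives, the worst-case last-iterate rate of the algorithms of Li, Zhao and Sun is $1/\Gamma_N$. Their bound $O(1/\beta_N)$ is sharp precisely when $\Gamma_N=O(\beta_N)$. Otherwise, the slack in the parameter inequality gives a faster rate, whose order can depend on whether the damping is critical.

Two cases are not settled here. One is Algorithm 1 with $\delta\gamma=1$ and steps that are not nonincreasing, where we prove the lower bound but no matching upper bound. The other is Algorithm 2 with strongly convex $g$ and growing $\alpha_k\beta_k$, where (2.3) fails.
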